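# When Can Many SAEs Share One Set of Features?

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-weighted optimal transport describes how the latents of two sparse autoencoders (SAEs) correspond. Calling corresponding latents the same feature requires more: the correspondences among all SAEs under study should come from one common set of features. We determine the cost of this requirement. Consider $S$ SAEs with at most $k$ active latents per input, and the pairs whose activation discrepancy is at most $\delta$. In the worst case, the best common set of features gives such pairs a cost of order
$$\min\Big\{1,\;S\delta,\;\sqrt{\delta\log\min\{k,\,2+S\sqrt\delta\}}\Big\}.$$
The bounds match up to absolute constants and involve neither width nor activation dimension. The rate $\sqrt{\delta\log k}$ is achieved by a randomized rule that labels each SAE without seeing the others. The lower bounds hold for ReLU SAEs that reconstruct Gaussian activations exactly. For decoder similarity, width takes the place of sparsity.

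## 1 Introduction

Suvorikova et al. [1] compare two SAEs by transporting normalized activation energy from the latents of one to the latents of the other. An entry of the plan measures the extent to which two latents are the same feature. With several seeds, widths, or checkpoints, a separate plan is computed for each pair.

Sameness should be transitive, and separately optimized plans need not be. Following the plans around a cycle of SAEs can lead from one latent to a different latent of the same SAE. The plans do compose exactly when the SAEs arise by nested splitting and the regularization is zero [1, Appendix B.4]. We ask how much agreement is lost in general if all correspondences must refer to one set of features.

We call such a set a *catalogue*. Each SAE divides the catalogue among its latents in proportion to their energies, and the overlap of two latents replaces the plan entry. Splitting, merging, and partial correspondence all remain possible.

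**Our contributions.**

- **The cost of transitivity.** We determine the worst-case cost of the best catalogue, up to absolute constants, jointly in the discrepancy, the sparsity, and the number of SAEs (Section 2).
- **A labeling rule for any width.** One rule gives every pair of $k$-sparse SAEs with discrepancy $D_0$ a cost $O(\sqrt{D_0\log 2k})$. It covers activation and causal similarity (Section 3.2).
- **A bound for arbitrary dictionaries.** Without sparsity, we improve the bound $O(\sqrt\delta\log S)$ implied by earlier work to $O(\sqrt{\delta\log S})$ and identify the exact argument of the logarithm (Section 3.3).
- **Matching obstructions.** The bounds are attained even when all SAEs have zero reconstruction error on the same activations (Section 4).

### 1.1 Related Work

**Correspondence across many models.** SAE features vary across widths and seeds [2, 3]. Soft matching [4] and its energy-weighted version [1] compare two dictionaries at a time. Permutation synchronization [5] and cycle-consistent merging [6] compute transitive one-to-one matchings, and cycle defects have been measured in language-model representations [7]. *We quantify the unavoidable cost of transitivity, allowing unequal widths and fractional matches.*

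**Simultaneous couplings.** Coupling many distributions so that each pair is nearly optimal is studied in [8, 9]. The closest work is that of Li and Anantharam [10]. For squared Euclidean cost in dimension at least two, they show that no constant approximation ratio is possible. For metric costs and $S$ distributions they obtain the ratio $23.1\log S$, which gives $O(\sqrt\delta\log S)$ here. Their snowflake bound gives $O(\sqrt{d\delta}\log(2/\delta))$ in ambient dimension $d$, and their Section 8 treats a modified problem for convex costs. The square-root behavior in fixed dimension is therefore essentially theirs.

Tree embeddings give factors at least logarithmic in the support size [11], which here is the width. Transporting every distribution from a uniform reference on a convex body gives the sharp order $\delta^{1/3}$ in fixed dimension [12]. *Our bounds are independent of dimension and width, and are sharp in both $k$ and $S$.*

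**Techniques.** We use the sequential Poisson sampling scheme of [10], and pair correlated sampling with Hellinger distance as in [13]. The Gaussian observations in Section 3.2 are those of stochastic localization [14]. Section 3.3 uses the entropy argument of [15], the martingale decomposition of [16], and Zolotov's lifting of Markov chains [17]. Our main obstruction adapts the Khot–Naor quotient of a cube by a code [18]. The rate $\sqrt{\delta\log k}$ also appears in rounding unique games with $k$ labels [19], where each variable has orthogonal label vectors. *Here the latents can be arbitrarily many and arbitrarily correlated, and their weights must be preserved exactly.*

## 2 Feature Catalogues and Their Cost

Throughout, $C$ denotes an absolute constant that may change between occurrences. We write $\asymp$ for equality up to absolute constant factors.

### 2.1 Energy-Weighted Transport

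Fix an input distribution $\mathcal D$ on a standard Borel space. An SAE has finitely many latents $(h_j,d_j)$, with $h_j\ge0$, $0<\mathbb E h_j^2<\infty$, and $\|d_j\|=1$. It is *$k$-sparse* if at most $k$ activations are nonzero at almost every input. Its weights are $a_j=\mathbb Eh_j^2/\sum_l\mathbb Eh_l^2$.

Following [1], a geometry assigns each latent a unit vector $\Phi(j)$ in a separable Hilbert space $\mathcal H$:

- *activation:* $\Phi(j)=h_j/\|h_j\|_{L^2(\mathcal D)}$;
- *causal:* $\Phi(j)=e_j/\|e_j\|_{L^2(\mathcal D)}$, where $e_j(x)$ is the change in model output when $h_j(x)d_j$ is removed, assumed to have finite positive norm;
- *decoder:* $\Phi(j)=d_j$.

The cost is $c(j,j')=\|\Phi(j)-\Phi(j')\|^2\le4$. The discrepancy $D_0(A,B)$ is the minimum of $\langle c,P\rangle$ over plans $P$ whose marginals are the weights of $A$ and $B$. Its square root is a 2-Wasserstein distance and satisfies the triangle inequality.

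### 2.2 The Cost of Transitivity

**Definition 1 (Catalogue).** A catalogue for $A_1,\dots,A_S$ is a joint law $\Lambda$ of latents $(J_1,\dots,J_S)$ in which $J_s$ is distributed according to the weights of $A_s$. Its cost for a pair is
$$D_\Lambda(s,t)=\mathbb E\,c(J_s,J_t)\ \ge\ D_0(A_s,A_t).$$

An outcome $\omega$ is a feature, and latent $j$ of $A_s$ owns the set $\{\omega:J_s(\omega)=j\}$. A collection of pairwise plans records overlaps of such sets exactly when it consists of the two-dimensional marginals of a catalogue.

**Definition 2 (Cost of transitivity).** In activation geometry, put
$$\Gamma(\delta,k,S)=\sup\ \min_\Lambda\ \max_{s,t:\ D_0(A_s,A_t)\le\delta}D_\Lambda(s,t).$$
The supremum is over input distributions and families of at most $S$ SAEs that are $k$-sparse, with arbitrary widths.

**Theorem 1 (Sharp cost of transitivity).** *For $0<\delta\le1$, $k\ge3$, and $S\ge2$,*
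$$\Gamma(\delta,k,S)\asymp\min\Big\{1,\;S\delta,\;\sqrt{\delta\log\min\{k,\,2+S\sqrt\delta\}}\Big\}.\tag{1}$$
*The lower bound holds for one-layer ReLU SAEs that reconstruct a standard Gaussian activation exactly.*

Our main interest is the range $S>\delta^{-1/2}$. There the cost grows with $S$ only through the square root of a logarithm, and it stops growing once $S$ reaches $k\delta^{-1/2}$.

**Corollary 1 (Threshold for a common catalogue).** *Along any sequence of parameters in this range of $\delta,k,S$ in Theorem 1, $\Gamma\to0$ if and only if $\delta\log\min\{k,S\}\to0$.*

Appendix C derives both statements from the next two sections.

**Remark 1 (Regularization).** The entropic discrepancy of [1] satisfies $D_0\le D_\varepsilon$, so our upper bounds apply to pairs with $D_\varepsilon\le\delta$. For SAEs of width at most $m$, comparison with an unregularized optimum gives $D_\varepsilon\le D_0+\varepsilon\log m$. The obstructions therefore persist for small $\varepsilon$.

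## 3 Constructing Catalogues

Both constructions let each SAE generate a sequence of increasingly informative observations. We couple these sequences so that nearby SAEs usually share a long prefix. The shared prefix then limits the distance between their selected latents.

### 3.1 Sequential Sampling

Write $H(p,q)=\|\sqrt p-\sqrt q\|_{L^2}$ for the Hellinger distance between densities. Let $\nu_0,\nu_1,\dots$ be a finite or infinite sequence of $\sigma$-finite measures on standard Borel spaces. Let $Q_s$ be laws of sequences $Z=(Z_0,Z_1,\dots)$ whose prefixes $Z_{\le i}$ have densities $q_{s,i}$ with respect to $\nu_0\otimes\dots\otimes\nu_i$.

**Lemma 1 (Cost of the first disagreement).** *One can sample $Z^s\sim Q_s$, using only $Q_s$ and a shared source of randomness, with the following property. If $\tau$ is the first index at which $Z^s$ and $Z^t$ differ, then for all $i$ and all measurable $f\ge0$,*
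$$\mathbb E\big[f(Z^s)\mathbf 1\{\tau=i\}\big]\le4\,H(q_{s,i},q_{t,i})\,\|f\|_{L^2(Q_s)}.$$

The function $f$ allows the size of an error to be correlated with the event of disagreement. Appendix A.1 contains the proof.

### 3.2 A Bound in Terms of Sparsity

**Theorem 2 (Labeling each SAE separately).** *Fix $\mathcal D$ and the activation or causal geometry. There is a rule that selects a latent $J_A$ of each SAE $A$, using only $A$ and shared randomness. The latent $J_A$ is distributed according to the weights of $A$, and for every $k\ge1$ and all $k$-sparse $A,B$,*
$$\mathbb E\,c(J_A,J_B)\le C\sqrt{D_0(A,B)\log(2k)}.$$
*In decoder geometry the same holds with $k$ replaced by the larger of the two widths.*

The rule does not depend on $k$ or $\delta$, and adding an SAE changes no existing labels. The first observation is an input drawn in proportion to the latent's squared embedding. This leaves at most $k$ candidates per SAE and removes the dependence on width. Later observations show the embedding in decreasing Gaussian noise. Appendix A.2 contains the proof.

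### 3.3 A Bound in Terms of the Number of SAEs

**Theorem 3 (Arbitrary dictionaries).** *In any of the three geometries, for every $0<\delta\le1$, any $S$ SAEs have a catalogue in which every pair with $D_0\le\delta$ satisfies*
$$D_\Lambda(s,t)\le\begin{cases}CS\delta,&S\sqrt\delta\le1,\\[2pt] C\sqrt{\delta\log(2+S\sqrt\delta)},&S\sqrt\delta>1.\end{cases}$$

The proof applies to arbitrary finitely supported probability measures on the unit ball of a Hilbert space. The observations are the positions of a random walk among the SAEs, revealed backward in time. In $T$ steps the walk moves a distance of order at most $\sqrt{T\delta}$. Meanwhile, the laws of walks from neighboring SAEs come within average Hellinger distance $O(\sqrt{T^{-1}\log S})$. Appendix A.3 contains the proof.

## 4 Obstructions Under Exact Reconstruction

In this section the model activation is a standard Gaussian vector $x$. An *exact ReLU SAE* has activations that are positive multiples of $\langle x,u_j\rangle_+$ and satisfies $\sum_jh_j(x)d_j=x$. Costs use the activation geometry unless stated otherwise.

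**Proposition 1 (A cycle of dictionaries).** *For $0<\delta\le1$ and $S\ge2$, there is a family of at most $S$ exact ReLU SAEs, of width $6$ and sparsity $3$, with the following property. Every catalogue gives some pair with $D_0\le\delta$ a cost of at least $\frac1{32}\min\{S\delta,\sqrt\delta\}$.*

These SAEs rotate three encoder directions about an axis. After a third of a turn the dictionary returns to itself with its latents permuted, so any labeling must jump somewhere. The next construction forces jumps along many cycles at once.

**Proposition 2 (Dictionaries generated by a code).** *There is an absolute $n_0$ such that the following holds for every integer $n$ with $n_0\le n\le1/\delta$. There is a family of at most $5\cdot2^n\sqrt{n/\delta}$ exact ReLU SAEs, of width at most $2^n$, for which every catalogue gives some pair with $D_0\le\delta$ a cost of at least $\sqrt{n\delta}/250$.*

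Appendix B contains both proofs. The same directions show that sparsity gives no protection in decoder geometry.

**Corollary 2 (Decoder geometry).** *Define the cost of transitivity with decoder costs and SAEs of width at most $m\ge6$. Its order is (1) with $m$ in place of $k$. This remains true if only 1-sparse SAEs are allowed.*

## 5 Discussion

Pairwise transport plans cannot always be read as overlaps on a common set of features, even approximately and even under exact reconstruction. For activation similarity, the uniform guarantee is governed by $\delta\log\min\{k,S\}$. At fixed sparsity, increasing the width does not weaken it. At fixed sparsity in decoder geometry, increasing the width does.

The obstruction requires a family containing both close and distant SAEs. If every pair is within $\delta$, gluing optimal plans through one reference SAE gives cost at most $4\delta$. The results are thus most relevant to families connected by small changes, such as checkpoints or hyperparameter sweeps.

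The lower bounds use constructed SAEs, and we have not measured the obstruction in trained ones. The upper bounds concern population weights and embeddings. We do not claim that the catalogues can be computed efficiently.

## A Constructing Catalogues (Section 3)

### A.1 Proof of Lemma 1

*The sampler.* For each $i$, take an independent Poisson process of points $(z,u,\theta)$, with $u,\theta>0$ and intensity $\nu_i\otimes du\otimes d\theta$. Given $Z^s_{<i}=y$, let $p(z)=q_{s,i}(y,z)/q_{s,i-1}(y)$, where $q_{s,-1}=1$. Among the points with $u\le p(z)$, select the one with smallest $\theta$, and set $Z_i^s=z$. The region under $p$ has measure one, so this point exists almost surely and $z$ has density $p$. Hence $Z^s\sim Q_s$.

*One step.* Suppose $Z^s$ and $Z^t$ share the prefix $y$, with next conditional densities $p,p'$. Put $v=\int(p-p')_+$ and $h(y)=H(p,p')$. The first point under $\max(p,p')$ is uniform on a region of measure $1+v$. There are three cases.

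- If it lies under both densities, both sequences select it.
- If it lies under $p$ only, $Z^s$ selects it. This case contributes density $(p-p')_+/(1+v)$.
- With probability $v/(1+v)$ it lies under $p'$ only. Then $Z^s$ selects a later point, which has density $p$.

On the event of disagreement, the law of $Z^s_i$ therefore has density at most $(p-p')_++vp$.

Since $(p-p')_+\le2\sqrt p\,|\sqrt p-\sqrt{p'}|$, Cauchy–Schwarz gives $\int g\,(p-p')_+\le2h(y)\|g\|_{L^2(p)}$ for $g\ge0$. Taking $g=1$ gives $v\le2h(y)$. Thus
$$\int g\,[(p-p')_++vp]\le4h(y)\|g\|_{L^2(p)}.\tag{2}$$

*Averaging over prefixes.* Later Poisson processes are independent of the first $i+1$, so we may replace $f$ by $\bar f=\mathbb E_{Q_s}[f\mid Z_{\le i}]$. On $\{\tau\ge i\}$, the law of the common prefix has density at most $\mu(y)=\min\{q_{s,i-1}(y),q_{t,i-1}(y)\}$. Apply (2) with $g=\bar f(y,\cdot)$. Cauchy–Schwarz in $y$ and Jensen's inequality give
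$$\mathbb E[f(Z^s)\mathbf 1\{\tau=i\}]\le4\Big(\int\mu h^2\Big)^{1/2}\|f\|_{L^2(Q_s)}.$$
Finally, with $\alpha=\sqrt{q_{s,i-1}(y)}$ and $\beta=\sqrt{q_{t,i-1}(y)}$,
$$\|\alpha\sqrt p-\beta\sqrt{p'}\|_{L^2}^2=(\alpha-\beta)^2+\alpha\beta\,h(y)^2\ge\mu(y)h(y)^2.$$
Integrating over $y$ shows $\int\mu h^2\le H(q_{s,i},q_{t,i})^2$. ∎

### A.2 Proof of Theorem 2

In activation and causal geometry, $\Phi(j)$ is a scalar- or vector-valued function of the input that vanishes wherever $h_j$ does. In decoder geometry, regard $\Phi(j)$ as a constant function. In all cases, each of the two SAEs has at most $k$ nonzero embeddings at almost every input. This is the only structural property we use.

*The observations.* Identify $\mathcal H$ with a subspace of $\ell^2$. For an SAE $A$, draw $J$ from its weights. Given $J$, draw $Z_0$ with density $\|\Phi(J)(x)\|^2$ relative to $\mathcal D$, and put
$$Z_i=2^i\Phi(J)+g_i,\qquad i\ge1.$$
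The $g_i\in\mathbb R^{\mathbb N}$ are independent sequences of independent standard normals, independent of $(J,Z_0)$. By the Cameron–Martin theorem, all prefixes have densities relative to products of $\nu_0=\mathcal D$ and the standard Gaussian product measure. For $\psi\in\ell^2$, the series $\langle\psi,Z_i\rangle$ converges almost surely.

Let $Q_A$ be the law of $Z$. Sample $Z^A$ by Lemma 1. Then, with additional independent randomness, draw $J_A$ from the conditional law of $J$ given $Z=Z^A$. This defines the rule, and $J_A$ has the required law.

*Distances between prefixes.* Condition on two latents with embeddings $\phi,\psi$ and cost $c=\|\phi-\psi\|^2$. The Hellinger affinity of their laws for $Z_0$ is
$$\int\|\phi(x)\|\,\|\psi(x)\|\,d\mathcal D\ge\langle\phi,\psi\rangle=1-c/2.$$
For $Z_l$ with $l\ge1$, the affinity is $\exp(-4^lc/8)$. Affinities multiply over independent coordinates, and $H^2=2(1-\text{affinity})$. The squared Hellinger distance between the conditional laws of $Z_{\le i}$ is thus at most
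$$c+\sum_{l=1}^i4^{l-1}c\le4^ic.$$
Average over an optimal plan. Joint convexity of $H^2$ yields
$$H(q_{A,i},q_{B,i})\le2^i\sqrt{D_0(A,B)}.\tag{3}$$

*A common estimator.* Fix $A,B$. Call an embedding of either SAE a *candidate* if it is nonzero at $Z_0$. Under either $Q_A$ or $Q_B$, there are almost surely at most $2k$ candidates, and they include $\phi=\Phi(J)$. For $i\ge1$, let $\hat\phi_i$ be the candidate $\psi$ maximizing $\langle\psi,Z_i\rangle$, with ties broken in a fixed order. Put $\hat\phi_{-1}=\hat\phi_0=0$. Each $\hat\phi_i$ is the same function of $Z_{\le i}$ for both SAEs.

For unit vectors, $\langle\psi-\phi,\phi\rangle=-\|\psi-\phi\|^2/2$. If $i\ge1$ and $\hat\phi_i=\psi\ne\phi$, it follows that
$$\Big\langle\frac{\psi-\phi}{\|\psi-\phi\|},g_i\Big\rangle\ge2^{i-1}\|\psi-\phi\|.$$
Conditionally on $(J,Z_0)$, the error $\|\hat\phi_i-\phi\|$ is therefore at most $2^{1-i}M$, where $M$ is the largest absolute value among at most $2k$ standard normals. The bound $\Pr(M>r)\le4ke^{-r^2/2}$ gives $\mathbb EM^4\le C\log^2(2k)$. The error is also at most two. Hence, for either SAE and all $i\ge-1$,
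$$\big(\mathbb E\|\Phi(J)-\hat\phi_i\|^4\big)^{1/2}\le C\eta_i,\qquad\eta_i:=\min\{1,\,4^{-i}\log(2k)\}.\tag{4}$$

*Summing over the first disagreement.* On $\{\tau=i\}$ both sequences give the same $\hat\phi_{i-1}$, so
$$c(J_A,J_B)\le2\|\Phi(J_A)-\hat\phi_{i-1}\|^2+2\|\Phi(J_B)-\hat\phi_{i-1}\|^2.$$
Apply Lemma 1 to each term, with $f(Z)=\mathbb E[\|\Phi(J)-\hat\phi_{i-1}\|^2\mid Z]$. By Jensen's inequality and (4), $\|f\|_{L^2}\le C\eta_{i-1}\le4C\eta_i$.

On $\{\tau=\infty\}$ the estimators agree for every $i$. This event contributes at most $C\eta_i$ for every $i$, and hence zero. Using (3),
$$\mathbb E\,c(J_A,J_B)\le C\sqrt{D_0(A,B)}\sum_{i\ge0}2^i\min\{1,4^{-i}\log(2k)\}\le C\sqrt{D_0(A,B)\log(2k)}.\qquad∎$$

### A.3 Proof of Theorem 3

**Reduction to a random walk.** Write $W(s,t)=\sqrt{D_0(A_s,A_t)}$, and join distinct $s,t$ by an edge if $W(s,t)\le\sqrt\delta$. Connected components can be coupled independently. We may therefore assume that the graph is connected, with at least two and at most $S$ vertices.

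Catalogues form a polytope on which $D_\Lambda(s,t)$ is linear. By the minimax theorem, it suffices to fix a probability distribution $w_0$ on edges and find a catalogue with small $w_0$-average cost.

Let $w$ be the equal mixture of $w_0$ and the uniform distribution on the edges of a spanning tree. Draw an edge from $w$, and draw $X_0,X_1$ independently and uniformly from its endpoints. Let $\kappa$ be their joint law and $\pi$ its marginal. Then $R(s,t)=\kappa(s,t)/\pi(s)$ defines a reversible chain $(X_T)$ with stationary law $\pi$. It has $R(s,s)=1/2$, so its eigenvalues lie in $[0,1]$.

Since $\kappa(s,t)=w(\{s,t\})/4$ on edges, it suffices to bound $\sum_{s,t}\kappa(s,t)D_\Lambda(s,t)$. The Dirichlet form satisfies
$$\mathcal E(f):=\langle f,(I-R)f\rangle_\pi\ge\frac1{8S}\sum_{\{s,t\}\in\text{tree}}(f(s)-f(t))^2.\tag{5}$$

**Lemma 2 (Neighboring walks become similar).** *Put $\beta_T=\sum_{s,t}\kappa(s,t)H(R^T(s,\cdot),R^T(t,\cdot))^2$. For $T\ge1$,*
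$$\beta_T\le\frac{12}T\log\Big(2+\frac{12S}{\sqrt T}\Big).$$

*Proof.* We first bound the spectrum. Take a tour $v_0,v_1,\dots$ that traverses each tree edge twice, and so has fewer than $2S$ steps. Give position $p$ the mass $\pi(v_p)$ if it is the first visit to $v_p$, and zero mass otherwise.

Fix an integer $j\ge1$. Mark the positions divisible by $\lceil2S/j\rceil$, including position zero. For each $l=1,\dots,j$, also mark the first position at which the cumulative mass reaches $l/j$. There are at most $2j$ marks. Each maximal run $B$ of unmarked positions follows a mark, has length at most $2S/j$, and has mass at most $1/j$.

Suppose $f$ vanishes at the marked vertices. For $p\in B$, Cauchy–Schwarz gives
$$f(v_p)^2\le|B|\sum_{p'\in B}(f(v_{p'})-f(v_{p'-1}))^2.$$
Summing against the masses and using (5),
$$\|f\|_\pi^2\le\frac1j\cdot\frac{2S}j\cdot2\cdot8S\,\mathcal E(f)=\frac{32S^2}{j^2}\,\mathcal E(f).$$
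Such $f$ form a subspace of codimension at most $2j$. List the eigenvalues of $R$ in decreasing order. By Courant–Fischer, $\lambda_{2j+1}\le1-j^2/(32S^2)$ whenever this eigenvalue exists. Therefore
$$\operatorname{tr}R^{2T}\le2+2\sum_{j\ge1}e^{-Tj^2/(16S^2)}\le2+\frac{8S}{\sqrt T}.$$

Let $I_T=\sum_s\pi(s)\,\mathrm{KL}(R^T(s,\cdot)\|\pi)\ge0$. Jensen's inequality and reversibility give
$$I_T\le\log\sum_{s,z}\frac{\pi(s)R^T(s,z)^2}{\pi(z)}=\log\operatorname{tr}R^{2T}\le\log\Big(2+\frac{8S}{\sqrt T}\Big).$$
Expanding the logarithms and using $\mathrm{KL}\ge H^2$,
$$I_u-I_{u+1}=\sum_{s,t}\kappa(s,t)\,\mathrm{KL}\big(R^u(t,\cdot)\|R^{u+1}(s,\cdot)\big)\ge\sum_{s,t}\kappa(s,t)H\big(R^u(t,\cdot),R^{u+1}(s,\cdot)\big)^2.$$
Because $\kappa(s,s)=\pi(s)/2$, the diagonal terms show that
$$\sum_s\pi(s)H\big(R^u(s,\cdot),R^{u+1}(s,\cdot)\big)^2\le2(I_u-I_{u+1}).$$
The triangle inequality through $R^{u+1}(s,\cdot)$ now gives $\beta_u\le6(I_u-I_{u+1})$. By data processing, $\beta_u$ is nonincreasing. Summing over $\lceil T/2\rceil\le u\le T$ gives $(T/2)\beta_T\le6I_{\lceil T/2\rceil}$, which proves the lemma. ∎

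**Lemma 3 (The walk moves diffusively).** *For the stationary chain and $T\ge1$, $\mathbb E\,W(X_0,X_T)^4\le CT^2\delta^2$.*

*Proof.* We show $\mathbb EW(X_0,X_T)^4\le CT^2\eta^4$ whenever all steps have $W\le\eta$. Keeping $R$ fixed, continuity of $W$ in the weights lets us assume that all weights are multiples of $1/N$.

Represent $A_s$ by a list $x^s\in\mathcal H^N$ of embeddings with multiplicities. Equip $\mathcal H^N$ with the squared norm $N^{-1}\sum_l\|x_l\|^2$. By Birkhoff's theorem, $W(s,t)=\min_\sigma\|x^s-\sigma x^t\|$, where $\sigma$ ranges over permutations of coordinates. Choose minimizers with $\sigma_{ts}=\sigma_{st}^{-1}$ and $\sigma_{ss}=\mathrm{id}$.

Lift the chain to pairs $(s,g)$, with $g$ a permutation, by moving to $(t,g\sigma_{st})$ with probability $R(s,t)$. The lift is reversible for the product of $\pi$ and the uniform law. Run it in stationarity, and let $F_l$ be the value of $gx^s$ at time $l$. Then
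$$\|F_{l+1}-F_l\|\le\eta,\qquad W(X_0,X_T)\le\|F_T-F_0\|.$$

Let $b_l$ be the conditional mean of $F_{l+1}-F_l$ given the lifted state at time $l$, so that $\|b_l\|\le\eta$. Define
$$M=\sum_{l=0}^{T-1}(F_{l+1}-F_l-b_l),\qquad M'=\sum_{l=1}^{T}(F_{l-1}-F_l-b_l).$$
The first sum is a martingale forward in time. By reversibility, the second is a martingale backward in time. Their increments have norm at most $2\eta$, so Burkholder's inequality in Hilbert space bounds both $L^4$ norms by $C\eta\sqrt T$. The identity $2(F_T-F_0)=M-M'+b_0-b_T$ completes the proof. ∎

**The catalogue.** Put $T_*=\min\{S^2,1/\delta\}\ge1$, and choose $n\ge0$ with $2^n\le T_*<2^{n+1}$. Set $T_i=2^{n-i}$ for $0\le i\le n$, and $T_{n+1}=0$. Let $Q_s$ be the law of
$$Z=(X_{T_0},X_{T_1},\dots,X_{T_{n+1}})\quad\text{given }X_0=s.$$
The last entry is $s$. Given $Z_i$, the law of $Z_{<i}$ does not depend on $s$, by the Markov property. Hence
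$$H(q_{s,i},q_{t,i})=H\big(R^{T_i}(s,\cdot),R^{T_i}(t,\cdot)\big).\tag{6}$$

Sample all $Z^s$ by Lemma 1, and form the tree of their prefixes. Label the root by a fixed vertex $o$, and every other node by the last entry of its prefix. Draw a latent at the root from the weights of $A_o$. At every other node, draw a latent from an optimal plan between the parent's SAE and the node's SAE, conditionally on the parent's latent.

Given the sequences, each node's latent is distributed according to the weights of its SAE. Let $J_s$ be the latent at the leaf $Z^s$. This defines a catalogue $\Lambda$.

**Its cost.** Put $Z_{-1}=o$ and $\ell_i(Z)=\sum_{l=i}^{n+1}W(Z_{l-1},Z_l)$. For $s\ne t$, the sequences first differ at some $\tau\le n+1$. Conditionally on the sequences, Minkowski's inequality along the tree bounds the expected cost by $(\ell_\tau(Z^s)+\ell_\tau(Z^t))^2$. Lemma 1 with $f=\ell_i^2$ gives
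$$D_\Lambda(s,t)\le8\sum_{i=0}^{n+1}H(q_{s,i},q_{t,i})\big(\|\ell_i^2\|_{L^2(Q_s)}+\|\ell_i^2\|_{L^2(Q_t)}\big).$$
Average over $\kappa$, and use (6) and Cauchy–Schwarz. With $\mathbb E_\pi$ denoting expectation for the stationary chain,
$$\sum_{s,t}\kappa(s,t)D_\Lambda(s,t)\le16\sum_{i=0}^{n+1}\beta_{T_i}^{1/2}\,(\mathbb E_\pi\ell_i^4)^{1/2}.\tag{7}$$

For $1\le l\le n+1$, the entries $Z_{l-1},Z_l$ are $\max\{T_l,1\}$ steps apart, so Lemma 3 applies to them. For $l=0$, connectivity gives
$$W(o,Z_0)\le\min\{2,S\sqrt\delta\}\le2\sqrt{\delta T_*}\le3\sqrt{\delta T_0}.$$
Summing a geometric series in $L^4$ yields $(\mathbb E_\pi\ell_i^4)^{1/2}\le C\delta\max\{T_i,1\}$. By Lemma 2 and $\beta_0\le2$, the right side of (7) is at most
$$C\delta+C\delta\sum_{p=0}^n2^{p/2}\sqrt{\log(2+12S2^{-p/2})}\le C\delta\sqrt{T_*\log(2+S/\sqrt{T_*})}.$$
The last step uses $\log(2+12S2^{-p/2})\le\log(2+12S2^{-n/2})+n-p$. Substituting $T_*=S^2$ or $T_*=1/\delta$ gives the two cases of the theorem. ∎

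## B Obstructions (Section 4)

**Costs between ReLU latents.** Let $u,v$ be unit encoder directions, and put $y=\langle x,u\rangle$ and $y'=\langle x,v\rangle$. Since $\mathbb Ey_+^2=1/2$, the activation cost is $c(u,v)=2\,\mathbb E(y_+-y'_+)^2$.

Write $y-y'=\alpha+\beta$, with $\alpha=y_+-y'_+$ and $\beta=(-y')_+-(-y)_+$. Then $\alpha\beta\ge0$, so $\frac12(y-y')^2\le\alpha^2+\beta^2\le(y-y')^2$. By symmetry of $x$, $\mathbb E\alpha^2=\mathbb E\beta^2$. Hence
$$\tfrac12\|u-v\|^2\le c(u,v)\le\|u-v\|^2.\tag{8}$$

In both proofs we specify a list of pairs with $D_0\le\delta$. We then bound their average cost from below for every deterministic choice of one latent per SAE. Taking expectations gives the same bound for every catalogue, and some listed pair has at least the average cost.

### B.1 Proof of Proposition 1

Put $n=\min\{S,\lfloor2/\sqrt\delta\rfloor\}\ge2$ and $r=n\sqrt\delta/4\le1/2$. For $p\in\mathbb Z_{3n}$, define
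$$u_p=\Big(\sqrt{1-r^2},\ r\cos\frac{2\pi p}{3n},\ r\sin\frac{2\pi p}{3n}\Big).$$
For $s\in\mathbb Z_n$, the three vectors $u_p$ with $p\equiv s\pmod n$ form a basis of $\mathbb R^3$. By rotational symmetry, the vectors $v_p$ of the dual basis have equal norms.

Let $A_s$ have activations $\|v_p\|\langle x,\pm u_p\rangle_+$ and decoders $\pm v_p/\|v_p\|$. It is exact and 3-sparse, and its six weights are equal. Matching $\pm u_p$ to $\pm u_{p+1}$ and using (8),
$$D_0(A_s,A_{s+1})\le\Big(\frac{2\pi r}{3n}\Big)^2\le\delta.$$

Choose a direction $\pm u_{p_s}$ in each $A_s$. The equality $p_{s+1}=p_s+1$ cannot hold for all $s\in\mathbb Z_n$, since it would give $p_0=p_0+n$ in $\mathbb Z_{3n}$. At a step where it fails, $p_{s+1}-p_s=1\pm n$, so the two angles differ by at least $\pi/3$.

If the chosen signs agree at that step, the directions are at least $r$ apart. If they differ, the directions are at least $2\sqrt{1-r^2}\ge r$ apart. By (8), the average cost over the $n$ steps is at least
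$$\frac{r^2}{2n}=\frac{n\delta}{32}\ge\frac1{32}\min\{S\delta,\sqrt\delta\}.\qquad∎$$

### B.2 Proof of Proposition 2

*The code.* Put $r=\lfloor n/4\rfloor$. For all sufficiently large $n$, there is a subgroup $\mathcal C\subset\{\pm1\}^n$ of order $2^r$ with two properties:

1. every nonidentity element has between $n/8$ and $7n/8$ negative entries;
2. no two coordinates agree on all of $\mathcal C$.

To see this, take a uniformly random homomorphism $\{\pm1\}^r\to\{\pm1\}^n$. By Hoeffding's inequality and a union bound, the probability that some nonidentity element has an image violating (1), or that (2) fails, is at most $2^{r+1}e^{-9n/32}+n^22^{-r}$. This tends to zero. Fix $n_0\ge158$ such that it is below one for all $n\ge n_0$.

*The SAEs.* Identify $\mathbb R^{2n}$ with $\mathbb C^n$, with inner product $\langle x,u\rangle=\operatorname{Re}u^*x$. Let $G=\{\pm1,\pm i\}\cdot\mathcal C$ act by coordinatewise multiplication. It has order $2^{r+2}\le2^n$. For any $z$ with $|z_l|=n^{-1/2}$ for all $l$, property (1) gives
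$$\|gz-g'z\|\ge1/\sqrt2\qquad\text{for distinct }g,g'\in G.\tag{9}$$

Let $A_z$ have decoders $gz$ and activations $n2^{-r}\langle x,gz\rangle_+$, for $g\in G$. It depends only on the orbit $Gz$, and its weights are equal.

For any $u$ we have $\sum_{\omega^4=1}\langle x,\omega u\rangle_+\,\omega u=uu^*x$. Property (2) implies $\sum_{b\in\mathcal C}b_lb_{l'}=0$ for $l\ne l'$, and hence $\sum_{b\in\mathcal C}(bz)(bz)^*=(2^r/n)I$. These two identities show that $A_z$ reconstructs $x$ exactly.

*The family.* Put $L=\lceil\pi/\sqrt{n\delta}\,\rceil\le5/\sqrt{n\delta}$. Consider the cube $\{\pm n^{-1/2}\}^n$. Replace each edge by a path of $L$ equal steps that rotates the differing coordinate through the angle $\pi$. The family consists of the distinct SAEs $A_z$ at the points of these paths. Its size is at most $n2^nL\le5\cdot2^n\sqrt{n/\delta}$.

Consecutive points satisfy $\|z-z'\|\le\pi/(L\sqrt n)\le\min\{\sqrt\delta,1/4\}$. Matching $gz$ to $gz'$ and using (8) gives $D_0(A_z,A_{z'})\le\delta$.

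*Every labeling has many jumps.* Choose one latent per SAE, and write the direction chosen in $A_z$ as $\gamma(z)z$ with $\gamma(z)\in G$. For a cube vertex $z$ and $b\in\mathcal C$, the SAEs $A_{bz}$ and $A_z$ coincide, so $\gamma(bz)b=\gamma(z)$. Each level set of $\gamma$ on the cube thus meets each $\mathcal C$-orbit at most once, and has size at most $2^{n-r}$.

The edge-isoperimetric inequality [20] states that at least $|F|\log_2(2^n/|F|)$ edges leave any nonempty subset $F$ of the cube. Summing over level sets shows that $\gamma$ differs at the endpoints of at least $r2^{n-1}$ edges. This is a fraction $r/n\ge1/5$ of all edges.

Along each such edge, $\gamma$ changes in at least one of the $L$ steps. By (8) and (9), that step has cost at least $\frac12(1/\sqrt2-1/4)^2\ge1/10$. The average cost over all steps is therefore at least $1/(50L)\ge\sqrt{n\delta}/250$. ∎

## C Proofs of Theorem 1 and the Corollaries

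**Proof of Theorem 1.** If $S\sqrt\delta\le1$, the right side of (1) has order $S\delta$. Theorem 3 and Proposition 1 give the two bounds.

Suppose $S\sqrt\delta>1$. Then $\sqrt{\delta\log(2+S\sqrt\delta)}\le2S\delta$. The upper bound follows from Theorems 2 and 3 and from $c\le4$.

For the lower bound, put
$$K=\min\{k,S\sqrt\delta\},\qquad n=\big\lfloor\min\{1/\delta,\ \tfrac12\log_2K\}\big\rfloor.$$
The right side of (1) is at most $C\sqrt{(n+1)\delta}$. If $n<n_0$, Proposition 1 gives $\Gamma\ge\sqrt\delta/32$, which suffices. Otherwise $2^n\le k$ and $5\sqrt n\,2^n\le4^n\le S\sqrt\delta$. The family of Proposition 2 is then $k$-sparse and has at most $S$ members, so $\Gamma\ge\sqrt{n\delta}/250$. ∎

**Proof of Corollary 1.** Write $K'=\min\{k,2+S\sqrt\delta\}$. Since $K'\le2\min\{k,S\}$, the condition is sufficient by (1).

Conversely, suppose $\Gamma\to0$. Then (1) forces $\delta\to0$ and $\min\{S\delta,\ \delta\log K'\}\to0$. Since $K'\ge\sqrt\delta\min\{k,S\}$,
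$$\delta\log\min\{k,S\}\le\min\big\{S\delta,\ \delta\log K'+\tfrac12\delta\log(1/\delta)\big\}\to0.\qquad∎$$

**Proof of Corollary 2.** Theorems 2 and 3 give the upper bound.

For the lower bound, use the sets of encoder directions from Appendix B as decoders. Let direction $u$ have activation $\langle x,u\rangle_+$ when it maximizes the inner product with $x$ within its set, and zero otherwise. These SAEs are 1-sparse. A group of isometries acts transitively on each set of directions, so the energies within each SAE are positive and equal.

The decoder cost $\|u-v\|^2$ satisfies (8), so both arguments in Appendix B apply. The widths are $6$ and at most $2^n$. The proof of Theorem 1 therefore goes through with $m$ in place of $k$. ∎
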